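# The Worst-Case Time Constant of Consensus with Delays: Sharp Bounds for Small Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider weighted averaging among $m$ agents with time-varying weights and delays. All positive weights, including the undelayed self-weights, are at least $\eta$. Delays are at most $D$, and every link of a strongly connected graph sends a message, which is then used, at least once every $B$ steps. Put $L=B+D$. We show that disagreement decays geometrically with time constant at most
$$(1+12\eta)\,\frac{L}{\kappa\,\eta^{N}},\qquad N=\lfloor mL/2\rfloor-B+1,$$
where $\kappa=2$ if $mL$ is even and $\kappa=1$ otherwise. For all $m\ge2$, $B\ge2$ and $D\ge0$, this bound is asymptotically exact as $\eta\to0$, including its leading constant. For $B=1$, the exponent is optimal to within one. If all links are persistent and bidirectional, the exponent can be replaced by $\lfloor m/2\rfloor B+2D$, so the delay is no longer multiplied by the number of agents.

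## 1 Introduction

Agents in a network often have to agree on a value while seeing only outdated values of a few neighbors. The speed of agreement enters the error bounds of many methods for distributed estimation, control and optimization. It is therefore useful to know how much delays can slow it down.

The standard method is repeated weighted averaging, whose convergence under bounded delays goes back to Tsitsiklis [16] (see also [2, 4]). Nedić and Ozdaglar [12] gave an explicit rate (see also [3]). In the notation above, their time constant is about $B_2\eta^{-B_2}$, where
$$B_2=(m-1)B+m(D+1),$$
and their prefactor is of order $\eta^{-B_2}$. They do not give a lower bound.

In this paper, we prove three results for their model.

- We bound the time constant by $(1+12\eta)L/(\kappa\eta^N)$, with prefactor $e^2$. Here $N<B_2/2$. The bound holds for all parameter values, under a weaker connectivity assumption than that of [12].
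- If every link in use can be closed into a cycle of length at most $\ell$ by persistent links, we obtain the exponent $\lfloor m/2\rfloor B+\ell D$. For $m\ge4$, this exponent is optimal within a factor of four as $\eta\to0$.
- For $B\ge2$, we show that a directed ring with constant delays attains the first bound up to a factor $1+o(1)$ as $\eta\to0$. For $B=1$, we determine the optimal exponent to within one.

Several other works give rates in the presence of delays. Cao, Morse and Anderson [5] and Charron-Bost [6] treat rooted graphs. Tian, Sun and Scutari [14] bound columns of augmented matrices, as [12] does. Angeli and Bliman [1] obtain tight estimates from prescribed spanning-tree information. Tsianos and Rabbat [15] show that fixed delays slow a fixed doubly stochastic protocol only polynomially.

The closest upper bound that we know is due to Charron-Bost, Függer and Nowak [7]. They obtain an exponent of about $m(D+1)$ when the graph of each round is rooted. They enlarge the in-neighborhoods of two agents until these meet, which is Hajnal's scrambling criterion [11]. Under strong connectivity, that standard argument already gives the exponent $\lfloor m/2\rfloor L+D$, so we do not regard the rough halving of $B_2$ as new. Our contributions are the exact exponent and leading constant, the matching examples with delays, and the additive dependence on the delay when cycles are short.

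Without delays, exponential lower bounds appear in Olshevsky and Tsitsiklis [13]. The exponent $\lfloor m/2\rfloor$ appears in Chazelle's lower bound on the energy of averaging systems [8]. Our use of sorted values is close to Chazelle's twist systems [9]. Counting rare transitions between two stable sets, as our lower bounds do, is a standard idea in metastability theory [10].

Section 2 gives the model and the assumptions. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 lists what remains open.

## 2 Consensus Problem

### 2.1 Basic Notation and Notions

Time is discrete, and time intervals are sets of integers. We fix integers $m\ge2$, $B\ge1$, $D\ge0$ and a number $0<\eta\le1/2$. The delay parameter $B_1$ of [12] equals $D+1$. We write
$$L=B+D,\qquad N=\lfloor mL/2\rfloor-B+1,\qquad T_0=\frac{L}{\kappa\eta^N},$$
where $\kappa=2$ if $mL$ is even and $\kappa=1$ otherwise. We also use
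$$n=N-D-1=\lfloor (m-2)L/2\rfloor\ge0.$$

### 2.2 Consensus Problem with Delay

Starting from arbitrary real values $x_i(k)$, $-D\le k\le0$, the agents compute
$$x_i(k+1)=\sum_{j=1}^m a_{ij}(k)\,x_j\big(k-t_{ij}(k)\big),\qquad k\ge0.\tag{1}$$
If $j\ne i$ and $a_{ij}(k)>0$, we say that a *message* on the link $(j,i)$ is *sent* at time $k-t_{ij}(k)$ and *used* at time $k$. Thus, as in the proofs of [12], every message that we count enters an update.

Let $\mu(k)$ and $M(k)$ be the minimum and maximum of $x_i(t)$ over all $i$ and $t\in[k-D,k]$. The *disagreement* is $\Delta(k)=M(k)-\mu(k)$. The *time constant* of a solution is the infimum of the $T>0$ for which $e^{k/T}\Delta(k)$ is bounded.

### 2.3 Assumptions

**Assumption 1 (Weights).** For all $i,j,k$, we have $a_{ii}(k)\ge\eta$, $a_{ij}(k)\in\{0\}\cup[\eta,1]$, and $\sum_j a_{ij}(k)=1$.

The restriction $\eta\le1/2$ is automatic once any message is used.

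**Assumption 2 (Bounded Delays).** For all $i,j,k$, we have $t_{ii}(k)=0$ and $t_{ij}(k)\in[0,D]$.

**Assumption 3 (Persistent Links).** There is a strongly connected directed graph on the agents, with link set $E$, such that on each link of $E$ a message is sent in every interval $[k,k+B-1]$, $k\ge0$.

These are the assumptions of [12]. We let $T^*$ be the supremum of the time constants of all solutions satisfying them. Our first bound needs only the following consequence of Assumptions 2 and 3.

**Assumption 3′ (Window Connectivity).** For every $k\ge0$, the links carrying a message that is both sent and used in $[k,k+L-1]$ form a strongly connected graph on the agents.

Our second bound uses an additional parameter $\ell\in[2,m]$.

**Assumption 4 (Short Cycles).** If the link $(j,i)$ ever carries a message, then $E$ contains a path from $i$ to $j$ with at most $\ell-1$ links.

The case $\ell=2$ describes a bidirectional network. The two directions of a link may have unrelated weights, delays and sending times. We let $T^*_\ell$ be the supremum of the time constants under Assumptions 1–4.

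## 3 Convergence Analysis

We measure the sorted values from two smoothed envelopes. The second smallest value pushes the lower envelope up, and the second largest pushes the upper envelope down. Connectivity prevents both effects from being small at nearby times. Assumptions 1, 2 and 3′ hold throughout this section.

### 3.1 Reduction to Ordered Values

A *point* is a pair $z=(i,k)$, with value $x(z)=x_i(k)$. When $a_{ij}(k)>0$, we draw an *arc* from $(j,k-t_{ij}(k))$ to $(i,k+1)$ and call the first point a *predecessor* of the second. The *self-arc* from $(i,k)$ to $(i,k+1)$ is always present.

By convexity, all values at times $t\ge k-D$ lie between $\mu(k)$ and $M(k)$. Hence $\mu$ is nondecreasing and $M$ is nonincreasing. Define $p(0)=\mu(0)$, $q(0)=M(0)$, and
$$p(k+1)=\eta p(k)+(1-\eta)\mu(k),\qquad q(k+1)=\eta q(k)+(1-\eta)M(k).\tag{2}$$
By induction, $p\le\mu$ and $q\ge M$. Therefore $p$ is nondecreasing and $q$ is nonincreasing. The width $W=q-p$ is nonincreasing, with $W\ge\Delta$ and $W(0)=\Delta(0)$.

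Let $y_1(k)\le\dots\le y_m(k)$ be the values at time $k$ in increasing order, and put
$$u_r(k)=y_r(k)-p(k),\qquad v_r(k)=q(k)-y_{m+1-r}(k).$$
These numbers are nonnegative and satisfy
$$u_r+v_{m+1-r}=W.\tag{3}$$
Replacing $x$ by $-x$ exchanges $(p,u)$ with $(-q,v)$, so each statement below has a *mirror version*.

The envelopes (2) are chosen so that the following estimate has no error term.

**Lemma 1.** Suppose that there is a path, possibly of length zero, from $(j,s)$ to $(i,t)$, where $s\ge0$. Then for every $k\in[t,t+D]$,
$$x_i(t)-p(k)\ge\eta^{k-s}\big(x_j(s)-p(s)\big).$$

*Proof.* For $r\in[s,k]$, let $z_r$ be the last point of the path with time at most $r$. For $r<k$, the time of $z_r$ is at least $r-D$, so $x(z_r)\ge\mu(r)$. Either $z_{r+1}=z_r$, or $z_{r+1}$ has time $r+1$ and has $z_r$ as a predecessor. In both cases,
$$x(z_{r+1})\ge\eta x(z_r)+(1-\eta)\mu(r).$$
Subtracting (2) gives $x(z_{r+1})-p(r+1)\ge\eta(x(z_r)-p(r))$. Iterating proves the claim. ∎

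### 3.2 Properties of the Ordered Values

Put $U=\eta^{-n}u_2$, $V=\eta^{-n}v_2$, and $b=\lfloor L/2\rfloor$.

**Lemma 2.** Let $m\ge3$, $n\le s\le s'\le s+L$, and $d=s'-s$.

(a) If $m$ is even, then $\eta^dU(s)+V(s')\ge W(s')$.

(b) If $m$ is odd, then $\eta^bU(s)+\eta^{b-d}V(s')\ge W(s')$.

Both statements also hold with $U$ and $V$ exchanged.

*Proof.* We first show that, for any times $s,t$ and any $j\ge0$,
$$u_r(s)\ge\eta^{s-t}u_{r+j}(t)\qquad\text{if }0\le t\le s-jL\text{ and }r+j\le m.\tag{4}$$
Take $r$ points at time $s$ with the smallest values. Going backward in time, consider the set of agents that have a path to one of these points. This set never shrinks, because of the self-arcs. By Assumption 3′, it gains an agent in every $L$ steps until it contains all agents. At time $t$ it therefore has at least $r+j$ members, one of which has value at least $y_{r+j}(t)$. Lemma 1 gives (4).

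(a) Write $m=2h$, so that $n=(h-1)L$. Set $t=s'-n$. Then $t\le s-(h-2)L$ and $s-t=n-d$. By (4) and its mirror version,
$$\eta^dU(s)\ge u_h(t),\qquad V(s')\ge v_{h+1}(t).$$
By (3), the right sides sum to $W(t)\ge W(s')$.

(b) Write $m=2h-1$, so that $n=(h-2)L+b$. Set $t=s-(h-2)L$. Then
$$\eta^bU(s)\ge u_h(t),\qquad \eta^{b-d}V(s')\ge v_h(t),$$
and the right sides again sum to $W(t)\ge W(s')$. ∎

The next lemma accounts for extreme values held by messages in transit. Its exponent is $D+1$, although the window has length $L$.

**Lemma 3.** For every $k\ge L$, there is $s\in[k-L,k-1]$ such that
$$p(k+D+1)-p(s+D+1)\ge(1-\eta)\eta^{D+1}u_2(s)=(1-\eta)\eta^NU(s).$$

*Proof.* Let
$$\beta=\min_{s\in[k-L,k-1]}\big\{p(s+D+1)+\eta^{D+1}u_2(s)\big\}.$$
Call a point $(i,t)$ *covered* if, for some $s\in[k-L,k-1]$ with $s<t\le s+D+1$, it can be reached from two different agents at time $s$. One of those agents has value at least $y_2(s)$. Lemma 1, with the envelope evaluated at $s+D+1$, shows that a covered point has value at least $\beta$.

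We prove by induction that $x_i(t)\ge\beta$ for all $i$ and all $t\ge k$.

First let $t=k$. By Assumption 3′, some message to $i$ is both sent and used in $[k-L,k-1]$. Let $r\le k-1$ be the last time at which $i$ uses any message, so that $x_i(k)=x_i(r+1)$. Put $s=\max\{k-L,r-D\}$. Some message to $i$ is both sent and used in $[s,r]$: take the first message mentioned if $s=k-L$, and a message used at time $r$ otherwise. Hence $(i,r+1)$ can be reached from both $i$ and the sender at time $s$. It is covered, so $x_i(k)\ge\beta$.

Now let $t>k$. If all predecessors of $(i,t)$ have time at least $k$, the induction hypothesis applies. Otherwise there is a predecessor $(j,s)$ with $j\ne i$ and
$$k-L\le t-1-D\le s\le k-1.$$
Then $(i,t)$ can be reached from $(i,s)$ and $(j,s)$, so it is covered.

It follows that $\mu(k+D)\ge\beta$. Let $s$ attain the minimum defining $\beta$. Since $p(k+D)\ge p(s+D+1)$, relation (2) gives
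$$p(k+D+1)\ge\eta\,p(s+D+1)+(1-\eta)\beta,$$
which is the assertion. ∎

We now add up these gains for the two envelopes.

**Lemma 4.** For every $k\ge n$,
$$\sum_{t\ge k}W(t)\le(1+12\eta)\,T_0\,W(k).$$

*Proof.* Fix $K\ge k+2L$. Apply Lemma 3 at time $K$, then at the time $s$ that it produces, and so on, stopping when the time produced is below $k+L$. Let $Z$ be the set of times produced. Its smallest element lies in $[k,k+L-1]$, its largest lies in $[K-L,K-1]$, and its gaps are at most $L$. Construct $Z'$ in the same way from the mirror version. Telescoping gives
$$\Sigma:=\sum_{s\in Z}U(s)+\sum_{s\in Z'}V(s)\le\frac{W(k)}{(1-\eta)\eta^N}.\tag{5}$$

For $t\in[k+L,K-L]$, let $s_-<t\le s_+$ be consecutive elements of $Z$, and let $s'_-<t\le s'_+$ be consecutive elements of $Z'$. All four times are below $t+L$. Put
$$X(t)=U(s_+)+V(s'_+),\qquad Y(t)=U(s_-)+V(s'_-).$$
Since the gaps are at most $L$,
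$$\sum_tX(t)\le L\Sigma,\qquad \sum_tY(t)\le L\Sigma.\tag{6}$$

*The case $m\ge3$.* Write $w=W(t+L)$. We claim that
$$(1+\eta)X(t)+2\eta Y(t)\ge\kappa w.\tag{7}$$
By symmetry, assume $s_+\le s'_+$. Put $d_1=s_+-s'_-\ge1$ and $d_2=s'_+-s_+\ge0$, so that $d_1+d_2\le L$. Consider the inequalities
$$\eta V(s'_-)+U(s_+)\ge w,\tag{8}$$
$$\eta\max\{U(s_-),U(s_+)\}+V(s'_+)\ge w.\tag{9}$$
Together they imply (7). There are three subcases.

- *$m$ is even.* Lemma 2(a) for the times $s'_-,s_+$ gives (8). It gives (9) when applied to $s_+,s'_+$ if $d_2\ge1$, and to $s_-,s'_+$ if $d_2=0$.
- *$m$ is odd and $L=2b$.* Here $b\ge1$. If $d_1=d_2=b$, Lemma 2(b) gives (8) and (9). Otherwise one of $d_1,d_2$ is at most $b-1$. Lemma 2(b) for that pair of times gives $\eta(X+Y)\ge w$. This implies (7), since $2\eta\le1+\eta$.
- *$m$ is odd and $L=2b+1$.* Here $\kappa=1$. If $d_1\le b$, then $b\ge1$ and Lemma 2(b) gives (8). Otherwise $d_2\le b$, and it gives $X\ge w$. Either inequality implies (7).

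Summing (7) and using (5) and (6), we obtain
$$\sum_{t=k+2L}^{K}W(t)\le\frac{1+3\eta}{1-\eta}\,T_0W(k).\tag{10}$$

*The case $m=2$.* Now $n=0$, $N=D+1$ and $\kappa=2$. Applying Lemma 1 to paths of self-arcs gives $\mu(s+D)-p(s+D)\ge\eta^Du_1(s)$. Hence
$$p(s+D+1)-p(s+D)\ge(1-\eta)\eta^Du_1(s).$$
Adding the mirror version and summing over $s\ge k$ gives
$$\sum_{s\ge k}\big(u_1(s)+v_1(s)\big)\le\frac{\eta W(k)}{(1-\eta)\eta^N}.$$
By (3),
$$2W(t+L)\le W(s_+)+W(s'_+)=X(t)+v_1(s_+)+u_1(s'_+).$$
Each time occurs as $s_+$, or as $s'_+$, for at most $L$ values of $t$. Summing over $t$ therefore gives (10), with $1+\eta$ in place of $1+3\eta$.

*Conclusion.* Let $K\to\infty$ in (10). The first $2L$ terms of the series in the lemma contribute at most
$$2LW(k)=2\kappa\eta^NT_0W(k)\le4\eta T_0W(k).$$
Finally, $(1+3\eta)/(1-\eta)\le1+8\eta$. ∎

### 3.3 Convergence Results

**Proposition 1.** Let Assumptions 1, 2 and 3′ hold, and put $T=(1+12\eta)T_0$.

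(a) The sequences $x_i(k)$ converge to a common limit $\bar x$ in the convex hull of the initial data.

(b) For all $i$ and $k\ge0$,
$$|x_i(k)-\bar x|\le\Delta(k)\le e^{2-k/T}\Delta(0).$$

In particular, $T^*\le(1+12\eta)T_0$.

*Proof.* Put $S(k)=\sum_{t\ge k}W(t)$. For $k\ge n$, Lemma 4 gives
$$S(k+1)=S(k)-W(k)\le e^{-1/T}S(k).$$
Let $j=\lceil T\rceil-1$. Since $W$ is nonincreasing,
$$TW(k+j)\le S(k)\le e^{-(k-n)/T}\,TW(0),\qquad k\ge n.$$
Thus $W(t)\le e^{(n+j-t)/T}W(0)$ for $t\ge n+j$. For smaller $t$, the same inequality follows from monotonicity.

We have $j<T$ and $n<N\le2^{N-1}\le T$. This proves the bound on $\Delta$. The ranges from $\mu(k)$ to $M(k)$ are nested, so they shrink to a point $\bar x$, and the remaining assertions follow. ∎

For vector values, apply the proposition to each one-dimensional projection. It bounds $\|x_i(k)-\bar x\|$ by $e^{2-k/T}$ times the Euclidean diameter of the initial data.

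Short cycles remove the product $mD$ from the exponent. A message contributes one factor $\eta$ however long it travels. The delay matters only where an old value arrives behind an advancing front, and short cycles limit how far behind the front this can happen.

**Proposition 2.** Let Assumptions 1–4 hold, and put $K_\ell=\lfloor m/2\rfloor B+\ell D$. Then for all $k\ge0$,
$$\Delta\big(k+\lfloor m/2\rfloor L+D\big)\le\big(1-\eta^{K_\ell}\big)\Delta(k).$$
In particular, $T^*_\ell\le(\lfloor m/2\rfloor L+D)\,\eta^{-K_\ell}$.

*Proof.* We may assume $\mu(k)=0$ and $M(k)=1$. Along any arc ending after time $k$, the value at the head is then at least $\eta$ times the value at the tail. Let $c$ be a median of the values at time $k$. Each of the sets
$$I=\{i:x_i(k)\ge c\},\qquad I'=\{i:x_i(k)\le c\}$$
omits at most $\lfloor m/2\rfloor$ agents.

For $(j,i)\in E$ and $t\ge k$, choose a message on $(j,i)$ sent in $[t,t+B-1]$. Let $f_{ji}(t)$ be one plus the time at which it is used. Then $t<f_{ji}(t)\le t+L$, and a path of at most $B$ arcs joins $(j,t)$ to $(i,f_{ji}(t))$.

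We label the agents as in Dijkstra's algorithm. Set $\tau=k$ on $I$. Among links $(j,i)\in E$ from a labelled to an unlabelled agent, choose one minimizing $f_{ji}(\tau(j))$, give $i$ that label, and repeat. Labels are assigned in nondecreasing order, and
$$\tau(i)\le\tau(j)+L\qquad\text{for all }(j,i)\in E.\tag{11}$$
Let $r(i)$ be the number of agents $j$ with $k<\tau(j)\le\tau(i)$, so that $r(i)\le\lfloor m/2\rfloor$. Labels increase strictly along the chosen links. Following those links from $I$ to $i$ gives
$$\tau(i)\le k+r(i)L,\qquad x_i(\tau(i))\ge\eta^{Br(i)}c.\tag{12}$$

We prove by induction on $t$ that $x_i(t)\ge\eta^{K_\ell}c$ whenever $t\ge\tau(i)$. For $t=\tau(i)$, this follows from (12). Let $t>\tau(i)$. If every predecessor $(j,s)$ satisfies $s\ge\tau(j)$, the induction hypothesis applies. Otherwise some message on a link $(j,i)$ is sent before $\tau(j)$ and used at time $t-1$. Hence $t\le\tau(j)+D$.

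Take a path in $E$ from $i$ to $j$ with at most $\ell-1$ links. Let $g\le\ell-1$ count the agents after $i$ on this path whose labels exceed all earlier labels on the path. By (11), $\tau(j)\le\tau(i)+gL$. These $g$ agents lie outside $I$ and are not counted by $r(i)$, so $r(i)+g\le\lfloor m/2\rfloor$. Using (12) and the self-arcs of $i$, we obtain
$$x_i(t)\ge\eta^{Br(i)+gL+D}c=\eta^{B(r(i)+g)+(g+1)D}c\ge\eta^{K_\ell}c.$$
This completes the induction.

The same argument applies to $1-x$ and $I'$. From time $k+\lfloor m/2\rfloor L$ on, all values therefore lie between $\eta^{K_\ell}c$ and $1-\eta^{K_\ell}(1-c)$. ∎

## 4 Tightness of the Estimates

In all examples below, the delay is constant, each message is used exactly once, and no message is sent before time $0$. Asymptotic notation refers to $\eta\to0$ with the other parameters fixed.

### 4.1 Two-Track Schedules

Consider a periodic schedule of messages, defined at all integer times, that satisfies Assumption 3 and has all message delays equal to $D$. Declare one incoming arc at each point *heavy*, periodically in time, and call the other arcs *light*. We call this a *two-track schedule* if:

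1. There are two periodic, doubly infinite paths $\Gamma_+,\Gamma_-$ of heavy arcs, called *tracks*, and following heavy arcs backward from any point leads to one of them.
2. The two tracks never visit the same agent at times differing by $D$ or less.

The *sign* of a point is that of the track to which it leads. The schedule has *barrier* $H\ge1$ if every backward path from a track to a point of the opposite sign has at least $H$ light arcs.

Give each light arc weight $\eta$, and give the heavy arc the remaining weight. Assumption 1 then holds for small $\eta$. Delete the messages sent before time $0$, and set $x_i(k)=x_i(0)$ for $k\le D$.

The *backward walk* moves from a point to a predecessor, with probability equal to the weight of the arc. We define it on the doubly infinite schedule. Its *terminal point* is the first point it visits with time at most $D$. For $k\ge0$, the value $x_i(k)$ is the expected initial value of the agent at the terminal point of the walk from $(i,k)$.

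**Lemma 5.** Consider a two-track schedule.

(a) Suppose that a family of solutions satisfies $\Delta(0)\le1$ and
$$\Delta(k)\ge1-o(1)-k/T_1\qquad\text{for all }k\ge D,$$
where $T_1\to\infty$ and the $o(1)$ term does not depend on $k$. Then their time constants are at least $(1-o(1))T_1$.

(b) If the schedule has barrier $H$, then some solution has time constant $\Omega(\eta^{-H})$.

*Proof.* (a) Let $J$ be the period. Let $A_\eta$ map the array $(x_i(t))_{i,\,0\le t\le D}$ to the corresponding array $J$ steps later. We regard arrays modulo constants, with the norm "maximum minus minimum". Then $A_\eta$ is continuous in $\eta$ and has norm at most one.

Let $z_\sigma$ be the last point of $\Gamma_\sigma$ with time at most $D$. For all large $j$, the map $A_0^j$ gives every point of sign $\sigma$ the value at $z_\sigma$. Modulo constants, this is a fixed projection $\Pi_0$ of rank one. Thus $A_0$ has the simple eigenvalue $1$, and its other eigenvalues are zero.

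By continuity of spectral projections, for small $\eta$,
$$A_\eta^j=\lambda^j\Pi_\eta+O(2^{-j})$$
uniformly in $j$ and $\eta$, where $\lambda\to1$ and $\Pi_\eta\to\Pi_0$. Consequently,
$$\Delta(D+jJ)=c_\eta|\lambda|^j+O(2^{-j}),\qquad c_\eta\le1+o(1).$$

Fix $0<\varepsilon<1$ and take $j=\lfloor\varepsilon T_1/J\rfloor$. The hypothesis gives $c_\eta>0$ and $|\lambda|^j\ge1-\varepsilon-o(1)$. The time constant is therefore
$$\frac{J}{-\ln|\lambda|}\ge\Big(\frac{\varepsilon}{-\ln(1-\varepsilon)}-o(1)\Big)T_1.$$
Letting $\varepsilon\to0$ proves (a).

(b) Give initial value $1$ to the agents visited by $\Gamma_+$ during $[0,D]$, and $0$ to all others. By property 2, the agents visited by $\Gamma_-$ during $[0,D]$ have value $0$. By periodicity, there is $R\ge1$ such that $R$ backward heavy steps lead from any point to its track.

For $k\ge D$, each track has a point with time in $[k-D,k]$. Start the walk there. If it changes sign, it takes at least $H$ light arcs between its preceding visit to the track and the first change of sign. In that stretch it never takes $R$ heavy arcs in succession. So some $HR$ consecutive steps contain $H$ light arcs. A change of sign within $k$ steps therefore has probability $O(k\eta^H)$.

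The probability of taking a light arc from a point with time in $[D+1,D+R(D+1)]$ is $O(\eta)$. If neither event occurs, the terminal point lies on the starting track. Hence
$$\Delta(k)\ge1-O(\eta)-O(k\eta^H),$$
and (a) applies. ∎

### 4.2 Three Constructions

The main example lets a high value and a low value travel around a ring, half a turn apart.

**Lemma 6.** Let $B\ge2$. The directed ring on $m$ agents has a two-track schedule with barrier $N$. For every $\eta\le1/2$, this schedule has a solution with $\Delta(0)\le1$ and
$$\Delta(k)\ge1-\Big(\frac kL+2\eta^{-D}\Big)\big(\theta^{N}+\theta^{N+2-\kappa}\big),\qquad k\ge D,\tag{13}$$
where $\theta=\eta+2\eta^B$.

*Proof.* *The schedule.* Index the agents modulo $m$. Put
$$P_+=\lceil mL/2\rceil,\qquad P_-=\lfloor mL/2\rfloor,\qquad H_\sigma=P_\sigma-B+1.$$
Thus $H_-=N$ and $H_+=N+2-\kappa$. For a point $(i,k)$, let $\phi\in[1,mL]$ be congruent to $k-iL$ modulo $mL$. Give the point sign $+$ and *height* $\phi$ if $\phi\le P_+$. Otherwise give it sign $-$ and height $\phi-P_+$. At a point of sign $\sigma$ and height $h$, set
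$$x_i(k)=\begin{cases}\eta\,x_i(k-1)+(1-\eta)\,x_{i-1}(k-1-D),&h\le H_\sigma,\\ x_i(k-1),&h>H_\sigma.\end{cases}$$
The message arc is heavy when it is present. Otherwise the self-arc is heavy.

Backward, a self-arc lowers the height by one, and it changes the sign only from height $1$. A message arc preserves the sign and raises the height by $B-1$. Messages are thus sent from exactly the points of height at least $B$, so Assumption 3 holds.

The points of sign $\sigma$ and height at least $H_\sigma$ form one heavy path. Every point of sign $\sigma$ leads to it, because $B\ge2$. Visits of the two tracks to an agent are at least $N>D$ steps apart. Leaving sign $\sigma$ from its track requires a light self-arc at each height in $[1,H_\sigma]$. This proves the first assertion.

*An inequality for $\theta$.* We have
$$\eta+(1-\eta)\theta^B\le\theta.\tag{14}$$
Indeed, (14) says that $(1-\eta)(1+2\eta^{B-1})^B\le2$. For $B=2$, the left side increases in $\eta$ and equals $2$ at $\eta=1/2$. It is nonincreasing in $B\ge2$, because $(1+y/2)^{3/2}\le1+y$ for $0\le y\le1$.

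*The walk.* Set $x_i(0)=1$ if $(i,0)$ has sign $+$, and $x_i(0)=0$ otherwise. Start the walk on $\Gamma_\sigma$ at a time in $[k-D,k]$. Follow it until its first change of sign, which we record as height $0$.

Call the part after exactly $j$ message arcs *round $j$*. Time minus height is constant within a round and drops by $L$ between rounds. Let $\pi_j(h)$ be the probability of visiting height $h$ in round $j$. For $0\le h<H_\sigma$,
$$\pi_j(h)\le\eta\,\pi_j(h+1)+(1-\eta)\,\pi_{j-1}(h-B+1),$$
where the last term is absent if $j=0$ or $h<B$. We also have $\pi_j(H_\sigma)\le1$. Induction upward in $j$ and downward in $h$, using (14), gives
$$\pi_j(h)\le\theta^{H_\sigma-h}.$$

Suppose that the agent at the terminal point has sign $-\sigma$ at time $0$. Then one of two events occurs.

- The walk changes sign at a nonnegative time. This is possible in at most $k/L+1$ rounds, so it has probability at most $(k/L+1)\theta^{H_\sigma}$.
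- Without changing sign, the walk reaches a terminal point whose height $h$ and time $t$ satisfy $h\le t\le D$. The condition $0\le t-h<L$ determines the round $j$. From such a point, the walk continues to height $0$ in the same round with probability at least $\eta^D$. So this event has probability at most $\eta^{-D}\pi_j(0)\le\eta^{-D}\theta^{H_\sigma}$.

Adding these bounds for the two signs proves (13). ∎

When $B=1$, no link can be idle, and a different schedule is needed.

**Lemma 7.** Let $B=1$ and $D\ge1$. The directed ring on $m$ agents has a two-track schedule with barrier $H=\lfloor(mL-1)/2\rfloor$.

*Proof.* Every link sends at every time, with delay $D=L-1$. Put $P=mL$ and $Q=m(PL+1)$. Assign to $(i,k)$ the residue
$$Pk-(PL+1)i\pmod Q.$$
Backward, a self-arc subtracts $P$ from the residue and a message arc adds $1$.

Divide the residues into two consecutive blocks, of signs $\pm$ and lengths $Q_\pm\ge\lfloor Q/2\rfloor$. Number each block by heights $1,\dots,Q_\sigma$. Since $Q\ge P^2\ge2H(P+1)$, we have $Q_\sigma\ge H(P+1)$. Declare the message heavy at heights $h\le PH$, and the self-arc heavy at greater heights.

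Backward heavy steps stay in the block and eventually cycle through the heights $[PH-P+1,PH+1]$. One turn takes time $PL+1$. Points with the same residue belong to one agent and are spaced $PL+1$ apart, so each cycle gives a single track. The residues of the two tracks are at cyclic distance at least $\lfloor Q/2\rfloor-P>PD$. This proves property 2.

Consider the function
$$\min\{\lceil h/P\rceil,\ Q_\sigma+1-h,\ H\}$$
on points of sign $\sigma$, extended by zero to the other sign. It equals $H$ on $\Gamma_\sigma$. It does not decrease in a backward heavy step, and it decreases by at most one in a backward light step. The schedule therefore has barrier $H$. ∎

The last construction is a familiar type of delay-free example, with one attracting agent at each end of a path.

**Lemma 8.** Let $D=0$. The bidirectional path on $m$ agents has a two-track schedule with barrier $(\lfloor m/2\rfloor-1)B+1$.

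*Proof.* Split the path into halves of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. In a half of size $h$, number the agents $1,\dots,h$ from the end of the path, and let $h+1$ denote the adjacent agent of the other half.

Agent $1$ has a heavy self-arc. Each agent $r\in[2,h]$ uses a heavy message from $r-1$ at every time. Each agent $r\in[1,h]$ uses a light message from $r+1$ at times divisible by $B$. The two end agents carry the tracks.

Assign the number $(h-1)B+1$ to each point $(1,t)$. Assign
$$(h-r)B+1+\big((t-1)\bmod B\big)$$
to $(r,t)$ for $r\in[2,h]$, and assign zero to the other half. This function does not decrease in a backward heavy step, and it decreases by at most one in a backward light step. The barrier follows. ∎

### 4.3 Tightness Result

**Proposition 3.** Fix $m\ge2$, $B\ge1$ and $D\ge0$, and let $\eta\to0$.

(a) If $B\ge2$, then
$$T^*=(1+o(1))\,\frac{B+D}{\kappa}\;\eta^{-(\lfloor m(B+D)/2\rfloor-B+1)}.$$

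(b) Let $B=1$. If $D=0$ or $mL$ is odd, then $T^*=\Theta(\eta^{-N})$. In the remaining cases, $T^*=\Omega(\eta^{-(N-1)})$ and $T^*=O(\eta^{-N})$.

(c) If $m\ge4$ and $2\le\ell\le m$, then $T^*_\ell=\Omega(\eta^{-K_\ell/4})$ and $T^*_\ell=O(\eta^{-K_\ell})$.

*Proof.* The upper bounds are Propositions 1 and 2.

(a) We have $\theta^N+\theta^{N+2-\kappa}=(\kappa+o(1))\eta^N$ and $N\ge D+1$. So (13) gives the hypothesis of Lemma 5(a) with $T_1=(1+o(1))T_0$.

(b) Apply Lemma 5(b) to the schedule of Lemma 8 if $D=0$, and to that of Lemma 7 otherwise.

(c) The path of Lemma 8 satisfies the assumptions for every $D$ and $\ell$. Since $m\ge4$, its barrier is at least $\lfloor m/2\rfloor B/2$.

If $D\ge1$, take also the ring of Lemma 6 or Lemma 7 on $\ell$ agents. Its barrier is at least $\ell D/2$. Add $m-\ell$ copies of one agent. Each copy receives the same messages as the original, with the same choice of heavy arc. Each copy also sends a light message to the next agent whenever the original sends.

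Every link now lies on a cycle of length $\ell$. Backward heavy paths leave the copies and never return, so the tracks are unchanged. Identifying the copies with the original maps arcs to arcs, maps heavy arcs to heavy arcs, and preserves signs. Hence the barrier does not decrease.

The larger of $\lfloor m/2\rfloor B/2$ and $\ell D/2$ is at least $K_\ell/4$. Lemma 5(b) completes the proof. ∎

The estimate (13) also applies when the other parameters grow, since $(\theta/\eta)^N\le\exp(2N\eta^{B-1})$. Suppose that $B\ge2$, $N\eta^{B-1}\le1$, and $\eta$ is below a suitable absolute constant. Then (13) and Proposition 1 show that the worst-case time to halve the disagreement lies between two absolute multiples of $T_0$.

## 5 Conclusions

We proved an explicit rate for delayed averaging that holds for all parameter values. For $B\ge2$, it gives the exact leading term of the worst-case time constant as $\eta\to0$. The product $mD$ in the exponent is unavoidable on directed rings, while bidirectional networks admit an exponent that is additive in $mB$ and $D$.

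Three questions are not settled here. For $B=1$, we have not determined the leading constant, and the exponent is known only to within one when $D\ge1$ and $mL$ is even. For fixed $\eta$ and $B$ and growing $m$, our upper and lower estimates have different exponential bases. For networks with short cycles, we have determined the exponent only up to a constant factor.
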